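# The Exact Outlier Threshold for Structured Euclidean Distance Geometry under a Condition Number Bound Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Euclidean Distance Matrix* (EDM) is often observed only through random anchor nodes, with exact anchor-anchor distances and sparsely corrupted anchor-target distances. The existing guarantee for this model depends on both the incoherence and the condition number of the EDM. We show that incoherence can be dropped, and we determine exactly what the condition number alone provides. Consider $T$ distinct points in $\mathbb R^d$, $d\ge2$, whose EDM has rank $d+2$ and condition number at most $\kappa$. For large $T$, the worst-case threshold for the fraction of outliers in each row and column is $\beta/2$, where

$$\beta=\Big(\sqrt{\kappa(\kappa-d+1)}+\sqrt{(\kappa-1)(\kappa-d)}\Big)^{-2}.$$

Below the threshold, a polynomial-time algorithm in exact arithmetic recovers all points. With a fixed relative margin and a fixed small failure probability, $\Theta(\kappa(\kappa-d)+d\log d)$ anchors are sufficient and necessary. Above the threshold, an explicit family of configurations defeats every estimator, even when half of the points are anchors. If the anchor-anchor distances may also be corrupted, the threshold for identifiability is $\beta/4$.

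## 1 Introduction

Distances are often easier to measure than positions. In sensor networks and molecular structure determination, coordinates are computed afterwards from some of the entries of the squared distance matrix $\mathbf D$. This task is the *Euclidean Distance Geometry* (EDG) problem.

Kundu, Tasissa and Cai [1] study a structured and robust version of it. Out of $T$ points, $m$ are chosen at random as anchors. Distances between anchors are exact, distances between targets are missing, and up to a fraction $\alpha$ of each row and column of the anchor-target block is corrupted. If $\mathbf D$ has rank $d+2$, incoherence $\mu$ and condition number $\kappa$, their Theorem 1 gives recovery when

$$\alpha\lesssim\frac1{(d+2)\mu^2\kappa^2},\qquad m\gtrsim(d+2)\,\mu\sqrt{T/m}\,\log d .$$

We ask how far this can be improved, and in particular whether $\mu$ has to appear at all. For general low-rank matrices it does: $\mathbf e_1\mathbf e_1^\top$ has condition number one and is erased by a single outlier. A well-conditioned Gram matrix gives no protection either (Section 4).

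The EDM behaves differently. Its largest singular value responds to fourth moments of the points, while its smallest is controlled by the variance in any direction. If only a few points lie off some hyperplane, then either they are close to it and the smallest singular value is small, or they are far from it and the largest is large. We solve this extremal problem exactly, and its solution is the number $\beta$. As a result, the factor $(d+2)\mu^2$ can be removed from the bound on $\alpha$, and $T$ can be removed from the bound on $m$. Once $\mu$ is gone, the quadratic dependence on $\kappa$ is optimal.

**Related work.** The anchor model was developed in [2, 3]. For a fully observed incoherent matrix of rank $r$, robust PCA tolerates $\alpha\lesssim1/(\mu r)$ [4, 5], and robust CUR treats sampled rows and columns [6]. For a fully observed EDM, Deng and Wang [7] obtain $\alpha\lesssim1/(\mu d\kappa^2)$, with $\mu$ and $\kappa$ taken from the Gram matrix. Incoherence of random EDMs is studied in [8]. All of these outlier tolerances tend to zero on a family in Section 4 for which ours stays bounded away from zero.

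Several ingredients come from elsewhere. Mirror-image attacks are familiar in secure localization, where Zhong et al. [9] determine how many malicious beacons a planar target can tolerate. Deriving anti-concentration from fourth moments is the Paley–Zygmund argument, as used in the small-ball method [10]. Voting over disjoint information sets is classical in coding theory. A linear lower bound on supports is converted into well-spread bases for matrix completion in [11]. Karger [12] showed that random sampling approximately preserves base packings in matroids, at a logarithmic cost. To avoid that cost we prove an exact comparison. It combines the rank partition of Dias da Silva [13] with a majorization coupling of the kind used by Azar et al. [14].

**Main contributions.** For distinct points whose EDM has rank $d+2$ and condition number at most $\kappa$, we prove three results.

- Every hyperplane misses at least a $\beta$ fraction of the points, and this is sharp as $T\to\infty$. An algorithm without tuning parameters then recovers the configuration for every $\alpha<\beta/2$, from a number of random anchors independent of $T$.
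- As $T\to\infty$, one family of examples shows that the threshold, the order of the anchor count, and the exponential decay rate of the failure probability are all optimal in the worst case.
- When no measurement is trusted, the threshold for identifiability is exactly halved.

## 2 Preliminaries

**Notation.** For $\mathbf g\in\mathbb R^T$, $\langle\mathbf g\rangle$ is the average of its entries. Inside $\langle\cdot\rangle$, products are entrywise and scalars stand for constant vectors. The indicator of $O\subseteq[T]$ is $\mathbf 1_O$. For a matrix of rank $r$, $\kappa(\mathbf M)=\sigma_1(\mathbf M)/\sigma_r(\mathbf M)$. We write $\mathrm{KL}(\theta\|p)$ for the relative entropy between Bernoulli distributions. Logarithms are natural, and $d\ge2$ throughout.

**Structured measurements.** Let $\mathbf P=[\mathbf p_1,\dots,\mathbf p_T]\in\mathbb R^{d\times T}$ and $[\mathbf D]_{ij}=\|\mathbf p_i-\mathbf p_j\|_2^2$. The anchor set $\mathcal I$ is a uniformly random $m$-subset of $[T]$, and its complement $\mathcal J$ consists of $n=T-m$ targets. We observe

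$$\mathbf E=\mathbf D(\mathcal I,\mathcal I),\qquad \mathbf F=\mathbf D(\mathcal I,\mathcal J)+\mathbf S .$$

The outlier matrix $\mathbf S$ may depend on the points and the anchors. The model of [1] also has a *central node*, an anchor whose row of $\mathbf F$ is known to be exact. We take it to be uniformly random among the anchors. Our algorithm does not use it, and Theorem 2 holds in spite of it. Recovery always means exact recovery up to an isometry of $\mathbb R^d$.

For any choice of origin, put

$$z_i=\|\mathbf p_i\|_2^2,\quad \tau=\langle\mathbf z\rangle,\quad \nu=\langle\mathbf z^2\rangle^{1/2},\quad \mathbf u=\frac{\mathbf z+\nu\mathbf 1}{\sqrt{2\nu}},\quad \mathbf w=\frac{\mathbf z-\nu\mathbf 1}{\sqrt{2\nu}} .$$

The standard expansion $\mathbf D=\mathbf z\mathbf 1^\top+\mathbf 1\mathbf z^\top-2\mathbf P^\top\mathbf P$ (see [15]) becomes

$$\mathbf D=\mathbf u\mathbf u^\top-\mathbf w\mathbf w^\top-2\mathbf P^\top\mathbf P,\qquad \mathbf u\perp\mathbf w,\quad\langle\mathbf u^2\rangle=\nu+\tau,\quad\langle\mathbf w^2\rangle=\nu-\tau. \tag{1}$$

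**Affine bases.** An *affine basis* is a set of $d+1$ affinely independent points. A *flat* is an affine subspace, and the empty set counts as a flat of codimension $d+1$. Affine independence defines a matroid on the points.

In a matroid with rank function $\operatorname{rk}$, let $r_k(S)$ be the largest size of a union of $k$ independent subsets of $S$. The matroid union theorem states that

$$r_k(S)=\min_{A\subseteq S}\big(|S\setminus A|+k\operatorname{rk}A\big). \tag{2}$$

A largest family of disjoint bases can be found with polynomially many independence tests. See [16] and [17, Chapter 42] for both facts.

**The threshold function.** Let $\kappa\ge d+1$ and $\Lambda=\kappa(\kappa-d)$, and define

$$\beta=\Big(\sqrt{\kappa(\kappa-d+1)}+\sqrt{(\kappa-1)(\kappa-d)}\Big)^{-2}.$$

This is decreasing in $\kappa$. Expanding the square shows that $1/\beta$ is the larger root of $(x-d)^2=4\Lambda(x-1)$, and that

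$$(1-d\beta)^2=4\Lambda\beta(1-\beta),\qquad 4\Lambda+d\le1/\beta\le4\Lambda+2d. \tag{3}$$

In particular, $\beta<1/(5d)$. We also use the function

$$h(q)=\frac1q+\frac{(d-1)^2}{1-q}=d^2+\frac{(1-dq)^2}{q(1-q)}. \tag{4}$$

It is strictly decreasing on $(0,1/d]$, and (3) gives $h(\beta)=d^2+4\Lambda=(2\kappa-d)^2$.

## 3 Proposed approach

Since $\mathbf E$ fixes the anchors, each target can be located on its own. An outlier spoils at most one member of a family of disjoint affine bases, so we let such a family vote.

> **Algorithm 1: Median Trilateration over Disjoint Bases**
>
> 1. **Input:** $\mathbf E$ and $\mathbf F$.
> 2. Compute anchor coordinates $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^d$ from $\mathbf E$.
> 3. Find a largest family $B_1,\dots,B_t$ of disjoint affine bases among the anchors. Report failure if $t=0$.
> 4. For each target $j$ and each basis $\{i_0,\dots,i_d\}$ in the family, solve for $\mathbf x$:
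> $$2(\mathbf a_{i_l}-\mathbf a_{i_0})^\top\mathbf x=\|\mathbf a_{i_l}\|_2^2-\|\mathbf a_{i_0}\|_2^2-[\mathbf F]_{i_l,j}+[\mathbf F]_{i_0,j},\qquad l=1,\dots,d.$$
> 5. **Output:** the anchors and, for each target, the coordinatewise median of its $t$ solutions.

**Phase I.** Lines 2 and 3 involve only the anchors. Line 2 factors their Gram matrix, and Line 3 is the matroid partition algorithm.

**Phase II.** Each system in Line 4 is nonsingular, and it returns the true position when its $d+1$ measurements are correct. If a column of $\mathbf F$ has fewer than $t/2$ outliers, a strict majority of the solutions is exact, and so is the median.

**Computational complexity.** Phase I takes a number of operations polynomial in $m$ and independent of $n$. Phase II factors at most $m/(d+1)$ matrices of size $d\times d$ once, and then spends $\mathcal O(md)$ operations on each target. The total of $\mathcal O(mnd)$ over the targets is the cost of one iteration of the method in [1].

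**Limitations.** We work in exact real arithmetic and without dense noise. The lower bounds concern the worst configuration with a given condition number. Particular configurations, such as those with small $\mu$, can tolerate more outliers.

### 3.1 Theoretical results

**Definition 1 ($\kappa$-conditioned configurations).** $\mathcal C_T(d,\kappa)$ is the set of configurations of $T$ distinct points in $\mathbb R^d$ with $\operatorname{rank}\mathbf D=d+2$ and $\kappa(\mathbf D)\le\kappa$.

Lemma 1 shows that this set is empty for $\kappa<d+1$. We therefore assume $\kappa\ge d+1$.

**Definition 2 ($\alpha$-sparsity, as in [1]).** An $m\times n$ matrix is $\alpha$-sparse if no row has more than $\alpha n$ nonzero entries and no column has more than $\alpha m$.

**Theorem 1 (recovery).** *Let $\mathbf P\in\mathcal C_T(d,\kappa)$ and $\varepsilon,\delta\in(0,1)$. Suppose that $\alpha\le(1-\varepsilon)\beta/2$ and*

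$$m\ge\frac{48}{\varepsilon^2}\max\Big\{\frac1\beta\log\frac3\delta,\ d\log\frac{3d}\delta\Big\}. \tag{5}$$

*With probability at least $1-\delta$ over the anchors, Algorithm 1 recovers $\mathbf P$ for every $\alpha$-sparse $\mathbf S$.*

*For arbitrary $m$ and $2\alpha<\beta-1/T$, the same conclusion holds with probability at least $1-(d+1)\exp\big(-m\,\mathrm{KL}(2\alpha\,\|\,\beta-1/T)\big)$.*

Let $\mathrm{Fail}_T(m,\alpha)$ be the infimum, over estimators, of the worst-case failure probability over $\mathbf P\in\mathcal C_T(d,\kappa)$ and over rules for choosing an $\alpha$-sparse $\mathbf S$. Estimators may be randomized and computationally unbounded. They know $d,\kappa,\alpha$ and may use the central node.

**Theorem 2 (lower bounds).** *Fix $d$, $\kappa$ and $\alpha\ge0$, and let $T\to\infty$ through even integers.*

*(a) If $\alpha>\beta/2$, $m\to\infty$ and $m\le T/2$, then $\liminf\mathrm{Fail}_T(m,\alpha)\ge1-\beta$.*

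*(b) For fixed $m$,*

$$\liminf\mathrm{Fail}_T(m,\alpha)\ge(1-\beta)\,\mathbb P\big(\mathrm{Bin}(m-1,\beta)\le2\lfloor\alpha m\rfloor\big).$$

*(c) For fixed $m$ and $0<\delta\le1/2$, the inequality $\liminf\mathrm{Fail}_T(m,\alpha)\le\delta$ requires*

$$m\ge\max\Big\{\Big(\frac1\beta-1\Big)\log\frac1\delta,\ (d-2)\log\frac{d-1}{2\delta}\Big\}.$$

The two theorems match in three ways.

- The outlier threshold is $\beta/2$. By (3), it lies between $1/(8\Lambda+4d)$ and $1/(8\Lambda+2d)$.
- For fixed $\varepsilon$ and $\delta\le1/2$, the optimal anchor count is $\Theta(\kappa(\kappa-d)+d\log d)$. When $\kappa\ge2d$ this is $\Theta(\kappa^2)$, with no logarithm.
- For $\alpha<\beta/2$, the upper and lower limits of $\mathrm{Fail}_T(m,\alpha)$ in $T$ both equal $\exp(-m\,\mathrm{KL}(2\alpha\|\beta)+o(m))$. The lower estimate is Stirling's formula applied to (b).

The last result removes all trusted measurements. It concerns identifiability, and we claim no polynomial-time algorithm for it.

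**Theorem 3 (corrupted anchor block).** *Suppose that there is no central node, and that $\mathbf E$ is also corrupted, by a symmetric $\alpha$-sparse matrix.*

*(a) Let $\mathbf P\in\mathcal C_T(d,\kappa)$, $\varepsilon,\delta\in(0,1)$ and $\alpha\le(1-\varepsilon)\beta/4$, and assume (5). With probability at least $1-\delta$, for all such corruptions, $\mathbf P$ is the only configuration in $\mathbb R^d$, up to isometry, that fits both blocks with $\alpha$-sparse errors.*

*(b) Fix $d$, $\kappa$ and $\alpha>\beta/4$. If $m\to\infty$, $T$ is even and $m\le T/2$, then every estimator has worst-case failure probability at least $1/2-o(1)$ on $\mathcal C_T(d,\kappa)$.*

## 4 Extremal examples

**Star configurations.** Let $T_1,\dots,T_d$ be positive even integers with sum $T$. On the $l$-th coordinate axis, place $T_l/2$ antipodal pairs with distinct positive radii, scaled so that the squared norms of these $T_l$ points sum to $T$. We call the result a *star*.

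A star has $\mathbf P\mathbf P^\top=T\mathbf I$ and $\tau=d$, and symmetry gives $\mathbf P\mathbf u=\mathbf P\mathbf w=\mathbf 0$. By (1), the singular values of $\mathbf D$ that can be nonzero are

$$T(\nu+d),\qquad T(\nu-d),\qquad 2T\ \ (d\text{ times}). \tag{6}$$

If $\nu=2\kappa-d$, these are $2\kappa T$, $2(\kappa-d)T$ and $2T$. Then $\operatorname{rank}\mathbf D=d+2$ and $\kappa(\mathbf D)=\kappa$. In contrast, the Gram matrix of every star has condition number one, even when $T_1=2$.

**The worst configuration.** For fixed sizes $T_l$, the admissible squared radii, listed increasingly on each axis, form a convex set. On it, $\nu^2=\langle\mathbf z^2\rangle$ is continuous. It approaches $\sum_lT/T_l$ when the radii on each axis are nearly equal, and approaches $dT/2$ when one pair dominates each axis. Every value strictly between these two is attained.

Fix $q\in(\beta,1/d)$, and let $T_1/T\to q$ and $T_l/T\to(1-q)/(d-1)$ for $l\ge2$. Then $\sum_lT/T_l\to h(q)<(2\kappa-d)^2$, so $\nu=2\kappa-d$ is attained for all large even $T$. Letting $q$ decrease slowly to $\beta$ gives stars $\mathbf P_T^\star\in\mathcal C_T(d,\kappa)$ with

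$$\frac{T_1}T\to\beta,\qquad\frac{T_l}T\to\frac{1-\beta}{d-1}\quad(l\ge2). \tag{7}$$

Only a fraction $\beta+o(1)$ of their points lies off the hyperplane $x_1=0$. Exchanging the two members of a pair merely relabels the points, so it preserves membership in $\mathcal C_T(d,\kappa)$. The lower bounds hide such exchanges from the estimator.

**A coherent but well-conditioned configuration.** Take $T_l=T/d$. Give one pair the squared radius $\sqrt{2\Lambda T}$, and give all other pairs squared radius $d+o(1)$. Then $\nu^2-d^2\to4\Lambda$, so $\kappa(\mathbf D)\to\kappa$ by (6).

The vector $\mathbf z-d\mathbf 1$ lies in the range of $\mathbf D$, and all but an $o(1)$ fraction of its squared norm sits on two coordinates. Hence $\mu(\mathbf D)\ge(\frac12-o(1))T/(d+2)$, which is the largest possible order. The incoherence of the Gram matrix grows like $\sqrt T$. Theorem 1 still corrects a constant fraction of outliers with a constant number of anchors.

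## 5 Conclusion

For distinct points with an EDM of rank $d+2$, the condition number limits how many points can lie on a hyperplane. This is enough for robust recovery from random anchors. For large $T$ it yields the exact worst-case outlier threshold, the exact error exponent and the optimal order of the anchor count, with no incoherence assumption and no central node. We leave open the optimal stability under dense noise, and whether the threshold $\beta/4$ of Theorem 3 can be reached in time polynomial in $m$ and $d$.

---

# Supplementary Material

## A Proofs

We first turn the condition number into moment inequalities, then bound the number of points on a flat, and then analyze the random anchors. The theorems are proved in Section A.2.

### A.1 Technical lemmas

#### A.1.1 Proof of spectral properties

**Lemma 1.** *Let the points be distinct, with $\operatorname{rank}\mathbf D=d+2$ and $\kappa=\kappa(\mathbf D)$. After a suitable translation and scaling, $\rho:=\kappa-\tau$ satisfies*

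$$\nu+\tau=2\kappa,\qquad\rho\ge1,\qquad\langle(\mathbf z-\tau)^2\rangle=4\kappa\rho. \tag{8}$$

*Moreover, for every unit vector $\mathbf e$, the coordinate $\mathbf y=\mathbf P^\top\mathbf e$ and the number $\eta=\langle\mathbf y^2\rangle-1$ satisfy*

$$\eta\ge0,\qquad\tau\ge d+\eta,\qquad\langle\mathbf z\mathbf y\rangle=-\nu\langle\mathbf y\rangle,\qquad\langle\mathbf y\rangle^2\le\Big(1-\frac1\rho\Big)\frac\eta2. \tag{9}$$

*In particular, $\kappa\ge d+1$.*

*Proof.* Scale so that $\sigma_{d+2}(\mathbf D)=2T$. By the Perron–Frobenius theorem, $\sigma_1(\mathbf D)=2\kappa T$ is an eigenvalue with a positive eigenvector $\mathbf v$. Translate so that $\mathbf P\mathbf v=\mathbf 0$.

By (1), $\mathbf v$ is an eigenvector of $\mathbf u\mathbf u^\top-\mathbf w\mathbf w^\top$ with positive eigenvalue, so it is a multiple of $\mathbf u$. Hence $\nu+\tau=2\kappa$ and $\mathbf P\mathbf u=\mathbf 0$. The first identity gives $\nu-\tau=2\rho$ and $\nu^2-\tau^2=4\kappa\rho$. The second gives $\langle\mathbf z\mathbf y\rangle=-\nu\langle\mathbf y\rangle$, and so $\langle\mathbf w\mathbf y\rangle=-\sqrt{2\nu}\,\langle\mathbf y\rangle$.

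Let $\mathbf W=[\mathbf w,\sqrt2\,\mathbf P^\top]$. Then $\mathbf D=\mathbf u\mathbf u^\top-\mathbf W\mathbf W^\top$ and $\mathbf W^\top\mathbf u=\mathbf 0$. As $\mathbf D$ has rank $d+2$, all $d+1$ eigenvalues of $\mathbf W^\top\mathbf W$ are nonzero singular values of $\mathbf D$. Thus $\mathbf W^\top\mathbf W/(2T)-\mathbf I\succeq0$. Restricting to the span of $(1,\mathbf 0)$ and $(0,\mathbf e)$ gives

$$\begin{bmatrix}\rho-1&-\sqrt\nu\,\langle\mathbf y\rangle\\-\sqrt\nu\,\langle\mathbf y\rangle&\eta\end{bmatrix}\succeq0 .$$

So $\rho\ge1$, $\eta\ge0$ and $\nu\langle\mathbf y\rangle^2\le(\rho-1)\eta$. Since $\nu\ge2\rho$, the last inequality in (9) follows. Summing $\langle\mathbf y^2\rangle$ over an orthonormal basis containing $\mathbf e$ gives $\tau\ge d+\eta$. ∎

#### A.1.2 Proof of condition number and flat properties

**Lemma 2.** *If $\mathbf P\in\mathcal C_T(d,\kappa)$, then at least $\beta T$ points lie off every hyperplane.*

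*Proof.* Since $\beta$ decreases in $\kappa$, we may take $\kappa=\kappa(\mathbf D)$ and normalize as in Lemma 1. Write the hyperplane as $\mathbf e^\top\mathbf x=b$ with $\|\mathbf e\|_2=1$, and let $\mathbf y,\eta$ be as in (9). Let $O$ index the points off it, and put $q=|O|/T$. The rank assumption gives $q>0$. Suppose that $q<\beta$.

Put $a=1/q-\tau$. By (3), (9) and $\kappa\ge3$,

$$a>4\kappa(\kappa-d)+d-\tau=4\kappa\rho+(4\kappa-1)(\tau-d)\ge4\kappa\rho+11\eta .$$

Therefore

$$a\ge4\kappa\rho,\qquad a\ge11(1+\eta). \tag{10}$$

*Step 1: a lower bound on the variance of $\mathbf z$.* Let

$$\boldsymbol\psi=\frac{a(\mathbf 1_O-q\mathbf 1)}{1-q},\qquad\mathbf g=\mathbf z-\tau\mathbf 1-\boldsymbol\psi .$$

The vector $\boldsymbol\psi$ equals $a$ on $O$, has mean zero, and has $\langle\boldsymbol\psi^2\rangle=a^2q/(1-q)$. Since $y_i=b$ outside $O$,

$$\langle\mathbf z\mathbf 1_O\rangle\ge\langle\mathbf y^2\mathbf 1_O\rangle=1+\eta-(1-q)b^2 .$$

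Using $1-q\tau=qa$, we get $\langle\mathbf z\boldsymbol\psi\rangle\ge a^2q/(1-q)+a(\eta-b^2)$. By (8),

$$4\kappa\rho=\langle\mathbf g^2\rangle+2\langle\mathbf z\boldsymbol\psi\rangle-\langle\boldsymbol\psi^2\rangle\ge\frac{a^2q}{1-q}+\Big[\langle\mathbf g^2\rangle+2a(\eta-b^2)\Big]. \tag{11}$$

*Step 2: the bracket is nonnegative.* The vector $\mathbf f=\mathbf y-b\mathbf 1$ is supported on $O$, so $\langle\mathbf f\rangle^2\le q\langle\mathbf f^2\rangle$. It has the same variance as $\mathbf y$, so $(1-q)\langle\mathbf f^2\rangle\le1+\eta$. With $q<1/2$ and (10), this gives $\langle\mathbf f^2\rangle\le a/4$.

Next, by (8) and (9),

$$\langle\mathbf g\mathbf f\rangle=\langle(\mathbf z-\tau-a)(\mathbf y-b)\rangle=ab-(a+2\kappa)\langle\mathbf y\rangle .$$

Solve for $b$ and apply Cauchy–Schwarz, (10) and (9):

$$|b|\le\frac{\langle\mathbf g^2\rangle^{1/2}}{2\sqrt a}+\Big(1+\frac1{2\rho}\Big)\sqrt{\Big(1-\frac1\rho\Big)\frac\eta2}\ \le\ \frac{\langle\mathbf g^2\rangle^{1/2}}{2\sqrt a}+\sqrt{\frac\eta2}.$$

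The last step uses $(1+x/2)^2(1-x)\le1$ for $x\in[0,1]$. Squaring gives $b^2\le\langle\mathbf g^2\rangle/(2a)+\eta$, as required.

*Step 3: conclusion.* By (8), (11), $\tau\ge d$ and (4),

$$\nu^2=\tau^2+4\kappa\rho\ge\tau^2+\frac{(1-\tau q)^2}{q(1-q)}=\frac1q+\frac{(\tau-1)^2}{1-q}\ge h(q)>h(\beta)=(2\kappa-d)^2 .$$

This contradicts $\nu=2\kappa-\tau\le2\kappa-d$. ∎

The stars in (7) show that $\beta$ cannot be increased. To obtain the optimal anchor count, we also need a bound that grows faster than linearly in the codimension. Define the nondecreasing sequence

$$\beta_j=\max\Big\{\beta,\ \min\Big(\frac{j\beta}4,\frac1{6d}\Big)\Big\},\qquad j=1,\dots,d+1 .$$

**Lemma 3.** *If $\mathbf P\in\mathcal C_T(d,\kappa)$, then at least $j\beta_jT$ points lie off every flat of codimension $j\in\{1,\dots,d+1\}$.*

*Proof.* Again take $\kappa=\kappa(\mathbf D)$ and normalize as in Lemma 1. Let $O$ index the points off the flat, and put $q=|O|/T$. Since $j\beta_j\le(d+1)/(5d)<1/2$, we may assume $q<1/2$. The points are distinct, so this forces $j\le d-1$.

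Let $\mathbf y_i\in\mathbb R^j$ be the coordinates of $\mathbf p_i$ in an orthonormal frame normal to the flat. There is a vector $\mathbf b$ with $\mathbf y_i=\mathbf b$ for all $i\notin O$. Put

$$\bar{\mathbf y}=\frac1T\sum_i\mathbf y_i,\qquad\mathbf c=\frac1T\sum_{i\in O}\mathbf y_i,\qquad Y=\frac1T\sum_{i\in O}\|\mathbf y_i\|_2^2 .$$

Summing (9) over the frame gives

$$Y+(1-q)\|\mathbf b\|_2^2\ge j+2\|\bar{\mathbf y}\|_2^2 .$$

Also $(1-q)\mathbf b=\bar{\mathbf y}-\mathbf c$ and $\|\mathbf c\|_2^2\le qY$. Cauchy–Schwarz with weights $1/2$ and $1/2-q$ yields

$$(1-q)\|\mathbf b\|_2^2=\frac{\|\bar{\mathbf y}-\mathbf c\|_2^2}{1-q}\le2\|\bar{\mathbf y}\|_2^2+\frac{qY}{1/2-q}.$$

The last two displays imply $Y\ge j(1-2q)$.

On the other hand, (8) and Cauchy–Schwarz give

$$Y\le\langle\mathbf z\mathbf 1_O\rangle\le\tau q+2\sqrt{\kappa(\kappa-\tau)q(1-q)} .$$

The derivative of the right side in $\tau$ is at most $q-\sqrt{q(1-q)}\le0$. So we may replace $\tau$ by $d$ and obtain

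$$j\le(d+2j)q+2\sqrt{\Lambda q(1-q)}. \tag{12}$$

By (3), this implies $j\le3dq+\sqrt{q/\beta}$. One of these two terms is at least $j/2$, so $q\ge j\min(j\beta/4,1/(6d))$.

It remains to prove $q\ge j\beta$. The case $j=1$ is Lemma 2. Suppose that $2\le j\le d-1$ and $q<j\beta$. Since $j\beta<1/2$, we have $q(1-q)\le j\beta(1-\beta)$. Then (12) and (3) give

$$j<(d+2j)j\beta+\sqrt j\,(1-d\beta),\qquad\text{that is,}\qquad\frac1\beta-d<\frac{2j}{1-j^{-1/2}} .$$

The left side of the last inequality is at least $4\Lambda\ge4(d+1)\ge4j+8$. The right side is less than $15$ for $j=2,3$, and at most $4j$ for $j\ge4$. This is a contradiction. ∎

#### A.1.3 Proof of sampling properties

The next lemma holds for every matroid. It is an equality for a direct sum of parallel classes of sizes $\lambda_1,\dots,\lambda_r$.

**Lemma 4.** *Consider a matroid of rank $r$ on $[T]$. Let $\lambda_1,\dots,\lambda_r$ be nonnegative integers with sum $T$ such that $r_k([T])\ge\sum_j\min(k,\lambda_j)$ for all $k\ge1$. Draw $m$ balls without replacement from an urn with $\lambda_j$ balls of color $j$, and let $N_j$ be the number drawn of color $j$. For a uniformly random $m$-subset $\mathcal I$ and every $k\ge1$,*

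$$\mathbb P(\mathcal I\text{ contains }k\text{ disjoint bases})\ge\mathbb P\big(\min_jN_j\ge k\big).$$

*Proof.* Fix $S\subseteq[T]$, and put $\phi_k(A)=|S\setminus A|+k\operatorname{rk}A$ for $A\subseteq S$. This function is submodular, so it has a unique smallest minimizer $A_k$. By (2), deleting an element lowers $r_k(S)$ exactly when some minimizer avoids that element, and then it lowers it by one. The set of such elements is therefore $C_k=S\setminus A_k$.

These sets are nested. Indeed, submodularity and monotonicity of the rank give

$$\phi_{k+1}(A_k\cap A_{k+1})+\phi_k(A_k\cup A_{k+1})\le\phi_{k+1}(A_{k+1})+\phi_k(A_k).$$

So $A_k\cap A_{k+1}$ minimizes $\phi_{k+1}$, which gives $C_k\subseteq C_{k+1}$. Moreover, $r_{k+1}(S)\le\phi_{k+1}(A_k)=r_k(S)+\operatorname{rk}A_k$, and hence

$$|C_k|=r_k(S)-k\operatorname{rk}A_k\le(k+1)r_k(S)-k\,r_{k+1}(S). \tag{13}$$

For a collection of balls with color counts $n_j$, put $G_k=\sum_j\min(k,n_j)$. Deleting a ball lowers $G_k$ exactly when its color has count at most $k$. These balls form nested sets $C_k'$, and checking each color gives

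$$|C_k'|=(k+1)G_k-k\,G_{k+1}. \tag{14}$$

Start with $S=[T]$ and the full urn. We delete one element and one ball at a time while maintaining

$$r_k(S)\ge G_k\quad\text{for all }k. \tag{15}$$

At each step, order $S$ so that every $C_k$ is an initial segment, and order the balls so that every $C_k'$ is an initial segment. Choose a position uniformly at random, and delete both the element and the ball in that position.

If $r_k(S)>G_k$, the $k$-th inequality survives because $r_k$ drops by at most one. If $r_k(S)=G_k$, then (13), (14) and $r_{k+1}(S)\ge G_{k+1}$ give $|C_k|\le|C_k'|$. In that case $G_k$ drops whenever $r_k$ does. So (15) is preserved.

After $T-m$ steps, $S$ is a uniform $m$-subset, and the color counts have the law of $(N_j)$. If all counts are at least $k$, then $r_k(S)\ge kr$, and $S$ contains $k$ disjoint bases. ∎

**Lemma 5.** *Let $\mathbf P\in\mathcal C_T(d,\kappa)$, and let $t$ be the largest number of disjoint affine bases among the anchors.*

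*(i) If $0\le\theta\le(1-\varepsilon)\beta$ and (5) holds, then $\mathbb P(t\le\theta m)\le\delta$.*

*(ii) If $0\le\theta<\beta-1/T$, then $\mathbb P(t\le\theta m)\le(d+1)\exp(-m\,\mathrm{KL}(\theta\|\beta-1/T))$.*

*Proof.* Work in the affine matroid, which has rank $r=d+1$, and write $r_k=r_k([T])$. By (2), $r_k$ is concave in $k$. So the increments $r_k-r_{k-1}$ are nonincreasing integers in $[0,r]$. They sum to $T$, because single points are independent. Define

$$\lambda_j=\#\{k\ge1:\ r_k-r_{k-1}\ge r+1-j\},\qquad j=1,\dots,r.$$

Exactly $r_k-r_{k-1}$ of these numbers are at least $k$. Hence $\sum_j\min(k,\lambda_j)=r_k$ for all $k$, and $\sum_j\lambda_j=T$.

We claim that $\lambda_j>\beta_jT-1$. Put $k=\lambda_j+1$, so that $r_k-r_{k-1}\le r-j$ and $r_k<kr$. Let $A$ attain the minimum in (2) for this $k$. Then $r_{k-1}\le r_k-\operatorname{rk}A$, so the affine hull of $A$ has codimension $i=r-\operatorname{rk}A\ge j$. By Lemma 3,

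$$i\beta_jT\le i\beta_iT\le T-|A|=r_k-k\operatorname{rk}A<ki ,$$

which proves the claim.

Lemma 4 now gives $\mathbb P(t\le\theta m)\le\sum_j\mathbb P(N_j\le\theta m)$, where $N_j$ is hypergeometric with mean greater than $m(\beta_j-1/T)$. Hoeffding's bound for sampling without replacement [18] states that, for $0\le\theta<p\le\mathbb EN_j/m$,

$$\mathbb P(N_j\le\theta m)\le e^{-m\,\mathrm{KL}(\theta\|p)}\le e^{-m(p-\theta)^2/(2p)} .$$

Taking $p=\beta-1/T$ proves (ii).

For (i), condition (5) gives $1/T\le1/m\le\varepsilon\beta/2$. So we may take $p=(1-\varepsilon/2)\beta_j$, which yields

$$\mathbb P(t\le\theta m)\le\sum_{j=1}^{d+1}e^{-\varepsilon^2m\beta_j/8}\le\sum_{j\ge1}e^{-j\varepsilon^2m\beta/32}+(d+1)e^{-\varepsilon^2m/(48d)} .$$

By (5), the two terms are at most $\frac{\delta/3}{1-\delta/3}\le\frac\delta2$ and $\frac{(d+1)\delta}{3d}\le\frac\delta2$. ∎

#### A.1.4 Proof of uniqueness and ambiguity properties

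**Lemma 6.** *Suppose that $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^d$ contain more than $4s$ disjoint affine bases. If the EDM of $\mathbf a_1',\dots,\mathbf a_m'\in\mathbb R^d$ differs from theirs in at most $2s$ entries of each column, then the two EDMs are equal.*

*Proof.* Let $\boldsymbol\Delta$ be the difference of the EDMs, and let $Z$ index its zero rows. Let $H$ be the affine hull of $\{\mathbf a_i:i\in Z\}$, and let $j$ be its codimension. We claim that $\operatorname{rank}\boldsymbol\Delta\le2j$.

If $Z$ is empty, then $j=d+1$. In this case $\boldsymbol\Delta$ is $(\mathbf z-\mathbf z')\mathbf 1^\top+\mathbf 1(\mathbf z-\mathbf z')^\top$ plus two matrices of rank at most $d$, so the claim holds.

Otherwise, apply an isometry so that $\mathbf a_i'=\mathbf a_i$ for $i\in Z$. For every $l$, the points $\mathbf a_l$ and $\mathbf a_l'$ have the same distances to these common points. They therefore have the same projection onto $H$ and the same distance from $H$. Hence $\boldsymbol\Delta$ is twice a difference of the Gram matrices of the components normal to $H$. Each of these has rank at most $j$, which proves the claim.

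Choose at most $2j$ columns that span the column space of $\boldsymbol\Delta$. Their supports cover all nonzero rows, so $m-|Z|\le4sj$. Each affine basis has at least $j$ points off $H$, and these points are outside $Z$. If $j\ge1$, this gives $m-|Z|>4sj$, a contradiction. Thus $j=0$ and $\boldsymbol\Delta=\mathbf 0$. ∎

Call an axis of $\mathbf P_T^\star$ *exposed* if it contains at most $2\lfloor\alpha m\rfloor$ anchors and does not contain the central node.

**Lemma 7.** *Fix $d$, $\kappa$ and $\alpha\ge0$. For even $T\to\infty$ and $m\le T/2$,*

$$\mathrm{Fail}_T(m,\alpha)\ge\mathbb P(\text{some axis of }\mathbf P^\star_T\text{ is exposed})-o(1).$$

*Proof.* Give each pair of $\mathbf P_T^\star$ an independent uniform sign, and exchange its two members if the sign is negative. Every resulting configuration lies in $\mathcal C_T(d,\kappa)$. It suffices to bound the failure probability averaged over these signs.

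Let $k=\lfloor\sqrt T\rfloor$. Each axis has $\Theta(T)$ pairs. For large $T$, a pair consists of two targets with probability at least $1/5$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ every axis has at least $k$ such pairs.

Suppose that this holds and that some axis is exposed. Using only the indices, select an exposed axis and $k$ target pairs on it. Split its anchors into two groups, each of size at most $\lfloor\alpha m\rfloor$. For each selected pair, let the first group report the distances for a positive sign, and let the second group report those for a negative sign. Report all other entries correctly.

Only one group errs in any column, and each row has at most $2k$ errors. For $\alpha>0$ and large $T$ we have $2k\le\alpha n$, so this corruption is $\alpha$-sparse. For $\alpha=0$ both groups are empty and nothing is corrupted. The row of the central node is exact in both cases.

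Distances between points on different axes do not depend on the signs. The observations are therefore independent of the $k$ selected signs. However, $\mathbf D$ determines these signs up to one common flip. So the conditional success probability of any estimator is at most $2^{1-k}=o(1)$. ∎

### A.2 Proof of main results

**Proof of Theorem 1.** Apply Lemma 5 with $\theta=2\alpha$. With the stated probabilities, $t>2\alpha m$. On this event, each column of any $\alpha$-sparse $\mathbf S$ affects fewer than $t/2$ of the disjoint bases. More than half of the solutions in Line 4 then equal the true target position, and the median returns it. ∎

**Proof of Theorem 2.** All three parts use Lemma 7 and (7).

(a) The fraction of anchors on the first axis converges in probability to $\beta<2\alpha$. The central node avoids that axis with probability tending to $1-\beta$. So the first axis is exposed with probability tending to $1-\beta$.

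(b) For fixed $m$, the axes containing the anchors become independent as $T\to\infty$. The stated expression is the limiting probability that the first axis is exposed.

(c) Part (b) gives $(1-\beta)^m\le\delta$. Since $-\log(1-\beta)\le\beta/(1-\beta)$, the first bound follows.

The second bound is trivial for $d=2$, so let $d\ge3$. In the limiting independent model, let $V$ count the axes among $2,\dots,d$ that contain no anchor. Such axes are exposed, and

$$\omega:=\mathbb EV\ge(d-1)\Big(1-\frac1{d-1}\Big)^m\ge(d-1)e^{-m/(d-2)} .$$

The events that two given axes are empty are negatively correlated, so $\mathbb EV^2\le\omega+\omega^2$. By Cauchy–Schwarz, $\delta\ge\mathbb P(V>0)\ge\omega/(1+\omega)$. Thus $\omega\le2\delta$, which gives the second bound. ∎

**Proof of Theorem 3.** (a) By Lemma 5 with $\theta=4\alpha$, we have $t>4\alpha m$ with probability at least $1-\delta$. Suppose that $\mathbf P'$ also fits the observations. The anchor EDMs of $\mathbf P$ and $\mathbf P'$ differ in at most $2\lfloor\alpha m\rfloor$ entries of each column, so they are equal by Lemma 6. Given this common anchor EDM and $\mathbf F$, Algorithm 1 recovers both $\mathbf P$ and $\mathbf P'$, because $t>2\alpha m$. The two configurations are therefore isometric.

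(b) Divide the pairs on the first axis of $\mathbf P_T^\star$ into two nearly equal families, with point index sets $L_1$ and $L_2$. Let $\mathbf P'$ be obtained by negating the points in $L_2$. This is a relabeling, so $\mathbf P'\in\mathcal C_T(d,\kappa)$. The two EDMs differ exactly on $L_1\times L_2$ and its transpose.

Up to symmetry, the observed entries on which they differ form three rectangles:

$$(L_1\cap\mathcal I)\times(L_2\cap\mathcal I),\qquad(L_1\cap\mathcal I)\times(L_2\cap\mathcal J),\qquad(L_2\cap\mathcal I)\times(L_1\cap\mathcal J).$$

Fill each rectangle with the values of the two EDMs in a checkerboard pattern, keeping $\mathbf E$ symmetric.

With probability $1-o(1)$, each of $L_1$ and $L_2$ contains $(\beta/2+o(1))m$ anchors and $(\beta/2+o(1))n$ targets. Relative to either configuration, each row and column of $\mathbf E$ and $\mathbf F$ then has at most a fraction $\beta/4+o(1)<\alpha$ of wrong entries. Two non-isometric configurations thus produce the same admissible observations. The failure probabilities of any estimator on them sum to at least $1-o(1)$. ∎
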